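# On the number and the sign of inertial terms in forward-backward-forward algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine what each additional inertial term contributes to the worst-case residual of the forward-backward-forward algorithm on linear monotone inclusions. The algorithm uses $b$ inertial terms with real coefficients and a constant step size $\alpha$ with $\alpha L\le\mu<1$, where $L$ is the Lipschitz constant of the forward operator. It starts from one point at distance $R$ from the solution set. The best guarantee after $N$ iterations is asymptotically $K(b,\mu)R/(\alpha N)$, with an explicit constant that decreases strictly in $b$ to the constant $1+\mu^2$ of Halpern's iteration. The lower bound also holds for adaptively chosen coefficients. For an affine forward operator and an arbitrary maximally monotone backward operator, we construct coefficients whose constants tend to the same limit. Hence, on this class too, every fixed number of inertial terms is strictly improved by a larger one. Negative coefficients are indispensable. With bounded step sizes and nonnegative coefficients of any number and size, the worst-case residual is at least of order $(N\log N)^{-1/2}$.

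2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 41A10, 90C60.

*Key words and phrases.* Inclusion problem, forward-backward-forward algorithm, multi-inertial extrapolation, worst-case residual, incomplete polynomials.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $\mathcal G:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We consider the inclusion
$$0\in\mathcal Fu^*+\mathcal Gu^*, \tag{1.1}$$
whose solution set $\Omega$ is assumed nonempty. In regularized least squares, image deblurring and bilinear saddle point problems, $\mathcal F$ is affine. We call (1.1) *linear* if $\mathcal F$ is affine and the graph of $\mathcal G$ is an affine subspace.

The forward-backward-forward algorithm of Tseng [26] iterates the map
$$Tz=w-\alpha(\mathcal Fw-\mathcal Fz),\qquad w=(I+\alpha\mathcal G)^{-1}(z-\alpha\mathcal Fz), \tag{1.2}$$
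where $\alpha L\le\mu<1$. The vector $(z-Tz)/\alpha$ belongs to $(\mathcal F+\mathcal G)w$, and its norm is called the residual. The smallest of the first $N$ residuals is $O(N^{-1/2})$ [18].

Inertia goes back to Polyak [21]. It was combined with the proximal point algorithm in [1] and with (1.2) in [4]. Multi-step versions were studied in [5, 7, 12, 15]. Inkrong and Cholamjiak [11] applied (1.2) at the point
$$z_n=u_n+\sum_{k=1}^b\theta_{k,n}(u_{n-k+1}-u_{n-k}). \tag{1.3}$$
They proved weak convergence for nonnegative summable coefficients and reported good numerical results with $b=3$. We call $b$ the *depth*. The motivation for (1.3) is the expectation that a larger depth gives a faster algorithm. To confirm it, one must compare the best coefficients of one depth with all possible coefficients of another.

With unlimited memory, the optimal rate is known. Halpern's iteration [10], which keeps the starting point as an anchor, has residual $O(1/N)$ [6, 16], as does Kim's corrected inertial method [14]. Park and Ryu [20] proved that the constant is optimal for nonexpansive maps. Jia, Shehu and Yao [13] identified the extremal linear instance for adaptive methods. These results do not determine the optimum under the restriction (1.3), where only the last $b+1$ outputs of $T$ are available. Lower bounds of order $N^{-1/2}$ are known for finite-memory gradient methods with stationary coefficients [9]. Negative momentum has been used to stabilize gradient descent-ascent [8, 24], and unbounded step sizes accelerate the extragradient method on biaffine problems [28].

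This paper solves the comparison problem for linear inclusions with a constant step size. The optimal residual at depth $b$ is asymptotically $K(b,\mu)R/(\alpha N)$, where $R$ is the initial distance to $\Omega$ and
$$K(b,\mu)=\begin{cases}\displaystyle\sqrt{\frac{1+\mu^2}{1-\mu^2}}\;\frac{b+1}{\sqrt{b(b+2)}}&\text{if }(b+1)\mu^2\le1,\\[3mm]\displaystyle\frac{(1+\mu^2)(b+1)}{b+1-\mu^2}&\text{if }(b+1)\mu^2\ge1.\end{cases} \tag{1.4}$$
This constant decreases strictly in $b$ and tends to $1+\mu^2$. For affine $\mathcal F$ and arbitrary $\mathcal G$, we show that the optimal constants have the same limit and never attain it. We also show that nonnegative coefficients with bounded step sizes, which include those of [11], cannot improve the exponent $1/2$ at any depth.

Section 2 collects the tools. Section 3 contains the algorithm and the three main theorems. Section 4 tabulates the constants, and Section 5 concludes.

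## 2. PRELIMINARIES

We use standard facts on monotone operators from [2]. Fix $\mu\in[0,1)$ and put
$$\ell=\frac2{1+\mu^2}\in(1,2],\qquad S=I-T,\qquad \Gamma=\{\zeta\in\mathbb C:|1-\ell(1-\zeta)|=1\}.$$
The circle $\Gamma$ has diameter $[-\mu^2,1]$, so $|\zeta|\le1$ on $\Gamma$. Complex Hilbert spaces are regarded as real ones, with the real part of the inner product.

**Lemma 2.1.** [27] *If $W$ is a linear nonexpansive operator on $\mathcal H$ and $p$ is a real polynomial, then $\|p(W)\|\le\max_{v\in\mathbb C,\,|v|=1}|p(v)|$.*

**Lemma 2.2.** (Bernstein's inequality [3]) *If $\Phi$ is entire and $|\Phi(s)|\le e^{\Lambda|\operatorname{Re}s|}$ for all $s\in\mathbb C$, then $|\Phi'(0)|\le\Lambda$.*

The next lemma turns a bound for polynomials into one hard instance. This device is standard; see [19, 23, 13].

**Lemma 2.3.** *Let $\mathcal P$ be a finite-dimensional affine space of real polynomials. There is a finitely supported probability measure $\nu$ on $\Gamma$ such that*
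$$\inf_{p\in\mathcal P}\int|p|^2d\nu=\inf_{p\in\mathcal P}\max_\Gamma|p|^2 .$$

*Proof.* The integral is convex and continuous in $p$, and affine and weak* continuous in $\nu$. Sion's minimax theorem [25] gives a probability measure with the stated property. Only finitely many of its moments matter, so Carathéodory's theorem gives one with finite support. □

**Lemma 2.4.** (i) *If $\mathcal F$ is affine and $\alpha L\le\mu$, then*
$$\langle Sz-Sz',z-z'\rangle\ge\frac\ell2\|Sz-Sz'\|^2\qquad(z,z'\in\mathcal H). \tag{2.5}$$
*Consequently, $I-\lambda S$ is nonexpansive for $0\le\lambda\le\ell$, and $\|STz\|\le\|Sz\|$.*

(ii) *For every $\zeta\in\Gamma\setminus\{1,i\mu\}$, there are skew-symmetric $\mathcal F,\mathcal G$ on $\mathbb C=\mathbb R^2$ such that $\alpha L=\mu$, $\Omega=\{0\}$, and $T$ is multiplication by $\zeta$.*

*Proof.* (i) Let $F$ be the linear part of $\alpha\mathcal F$, and put $d=(z-w)-(z'-w')$. Then $Sz-Sz'=d-Fd$. Monotonicity of $\mathcal F+\mathcal G$ gives $\langle Sz-Sz',w-w'\rangle\ge0$. Since $\langle Fd,d\rangle\ge0$,
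$$\|d-Fd\|^2\le(1+\mu^2)\|d\|^2-2\langle Fd,d\rangle\le(1+\mu^2)\langle d-Fd,d\rangle\le(1+\mu^2)\langle Sz-Sz',z-z'\rangle .$$
This is (2.5). Expanding the square shows that $I-\lambda S$ is nonexpansive. The case $\lambda=1$ gives $\|Tz-T^2z\|\le\|z-Tz\|$.

(ii) Let $\alpha\mathcal F$ and $\alpha\mathcal G$ be multiplication by $i\mu$ and $i(\omega-\mu)$, where $\omega\in\mathbb R\setminus\{0\}$. Then
$$\frac1{1-T}=\frac1{1-i\mu}+\frac1{i\omega}.$$
The set $\Gamma\setminus\{1\}$ is given by $\operatorname{Re}\frac1{1-\zeta}=\frac1{1+\mu^2}$. As $\omega$ varies, $T$ takes every value in this set except $i\mu$. □

## 3. ALGORITHM AND CONVERGENCE RESULTS

On a linear problem, finite depth forces the residual polynomial to have a zero of high order at the origin. Such polynomials are called *incomplete* [17]. We first solve the extremal problem that they lead to. The choice of zeros in the proof follows the equilibrium measure method of weighted approximation [22], but no result of that theory is needed.

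For integers $0\le m<n$, let $\mathcal P(m,n)$ consist of the real polynomials
$$p(\zeta)=(1-\zeta)\zeta^mP(\zeta),\qquad\deg P\le n-m-1,\quad P(1)=1,$$
and let $e(m,n)=\inf_{p\in\mathcal P(m,n)}\max_\Gamma|p|$.

**Lemma 3.5.** *Let $b\ge1$.*

(i) *If $n\to\infty$ and $m/n\to1/(b+1)$, then $\liminf n\,e(m,n)\ge K(b,\mu)$.*

(ii) *If $m=2k$, $n=2k(b+1)-1$ and $k\to\infty$, then $\limsup n\,e(m,n)\le K(b,\mu)$.*

*Proof.* Put $\gamma=\mu^2$ and $\vartheta=1/(b+1)$. The map $\zeta=(x-\gamma)/(x+1)$ takes the extended imaginary axis onto $\Gamma$. It identifies $\mathcal P(m,n)$ with the functions $(1+\gamma)\phi$, where
$$\phi(x)=\frac{(x-\gamma)^mQ(x)}{(x+1)^n}$$
and $Q$ is real and monic of degree $n-m-1$. Define $t,c,d\ge0$ by
$$t^2=\max\Big\{0,\frac{\vartheta^2-\gamma^2}{1-\vartheta^2}\Big\},\qquad c^2=\gamma^2+t^2,\qquad d^2=1+t^2 .$$
Then $0<\vartheta d\le c<d$, and $c=\vartheta d$ when $t>0$. The number $\L@=d-\vartheta c$ is denoted by $\Lambda$. It equals $1-\vartheta\gamma$ if $\vartheta\le\gamma$, and $\sqrt{(1-\vartheta^2)(1-\gamma^2)}$ otherwise. Thus $K(b,\mu)=(1+\gamma)/\Lambda$.

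We compare $\phi$ with functions
$$\psi(x)=\frac{(x-c)^m\widetilde Q(x)}{(x+d)^n},\qquad M=\sup_{i\mathbb R}|\psi|,$$
where $\widetilde Q$ is monic of degree $n-m-1$. The maximum principle in the two half-planes gives
$$|\psi(x)|\le M\Big|\frac{x-c}{x+c}\Big|^m\ \ (\operatorname{Re}x\ge0),\qquad|\psi(x)|\le M\Big|\frac{x-d}{x+d}\Big|^n\ \ (\operatorname{Re}x\le0). \tag{3.6}$$

(i) Given $Q$, write $|Q(iy)|^2=A(y^2)$ for real $y$, where $A$ is a monic polynomial. The polynomial $A(t^2+\eta^2)$ is nonnegative for real $\eta$. Hence it equals $|\widetilde Q(i\eta)|^2$ for some monic $\widetilde Q$ of degree $n-m-1$. The corresponding $\psi$ satisfies $|\psi(i\eta)|=|\phi(i\sqrt{t^2+\eta^2})|$, so $M\le\sup_{i\mathbb R}|\phi|$.

Take any sequence of such functions, and put $\Phi_n(s)=\psi(n/s)/M$. This function is analytic for $|s|<n/d$, with $\Phi_n(0)=0$ and $\Phi_n'(0)=1/(nM)$. By (3.6), the sequence is locally bounded, and every subsequential limit $\Phi$ satisfies
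$$|\Phi(s)|\le e^{-2\vartheta c\operatorname{Re}s}\ \ (\operatorname{Re}s\ge0),\qquad|\Phi(s)|\le e^{-2d\operatorname{Re}s}\ \ (\operatorname{Re}s\le0).$$
Lemma 2.2, applied to $e^{(d+\vartheta c)s}\Phi(s)$, gives $|\Phi'(0)|\le\Lambda$. Therefore $\liminf nM\ge1/\Lambda$, which proves (i).

(ii) We first construct $\psi$. Put $h=n-m$, which is odd, and
$$v=\frac{x-d}{x+d},\qquad\rho=\frac{d-c}{d+c}\in(0,1),\qquad\text{so that}\qquad\frac{x-c}{x+d}=\frac{v+\rho}{1+\rho}.$$
Let $\sigma$ be the measure on $|\xi|=1$ whose density with respect to normalized arc length is
$$1-\vartheta\frac{1-\rho^2}{|\xi+\rho|^2}.$$
This density is nonnegative because $\vartheta d\le c$. The total mass is $1-\vartheta=\lim h/n$. Choose points $\xi_1,\dots,\xi_h$ on the unit circle, symmetric under conjugation, whose counting measures divided by $n$ converge weakly to $\sigma$. Fix $\delta\in(0,1)$ and define the real polynomial
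$$B(v)=\prod_{j=1}^h\frac{v-\delta\xi_j}{1-\delta\xi_j}.$$

For $|v|>\delta$, Poisson's formula gives $\int\log|v-\delta\xi|\,d\sigma(\xi)=\log|v|-\vartheta\log|v+\delta\rho|$. Consequently,
$$\frac1n\log\Big(\Big|\frac{v+\rho}{1+\rho}\Big|^m|B(v)|\Big)\longrightarrow\chi(v)-\chi(1),\qquad\chi(v)=\vartheta\log\Big|\frac{v+\rho}{v+\delta\rho}\Big|,$$
in $C^2$ on the circle $v=e^{i\varphi}$. As a function of $\cos\varphi$, $\chi$ has a positive derivative. So it has a unique and nondegenerate maximum at $\varphi=0$. The functions on the left are even in $\varphi$ and vanish at $0$. For large $n$ they are concave near $0$ and negative elsewhere. Thus
$$\Big|\frac{v+\rho}{1+\rho}\Big|^m|B(v)|\le1\qquad(|v|=1). \tag{3.7}$$

The reversed polynomial $B^*(v)=v^hB(1/v)$ also satisfies (3.7). Put $D=2B'(1)-h$. Poisson's formula gives $B'(1)/n\to1-\vartheta/(1+\delta\rho)$, and hence
$$\frac Dn\longrightarrow1-\vartheta\frac{1-\delta\rho}{1+\delta\rho}>0 .$$
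Define
$$\widetilde Q(x)=\frac{(x+d)^h\big(B^*(v)-B(v)\big)}{2dD}.$$
Since $B^*(v)-B(v)=D(1-v)+O((1-v)^2)$ and $1-v=2d/(x+d)$, this polynomial is real and monic of degree $h-1$. With $\Pi(x)=(x+d)^hB(v)$, its numerator is $-\Pi(-x)-\Pi(x)$, so $\widetilde Q$ is even. By (3.7), the corresponding $\psi$ has $M\le1/(dD)$.

Now write $\widetilde Q(x)=E(x^2)$ and take $Q(x)=E(x^2+t^2)$. For real $y$ and $x^2=t^2-y^2$, we have
$$|\phi(iy)|^2=|\psi(x)\psi(-x)| .$$
If $|y|\ge t$, then $x$ is imaginary and this is at most $M^2$. If $|y|<t$, we may take $0<x\le t\le c=\vartheta d$. Then (3.6) gives
$$|\phi(iy)|^2\le M^2\Big(\frac{c-x}{c+x}\Big)^m\Big(\frac{d+x}{d-x}\Big)^n\le M^2 .$$
The last step uses $\operatorname{artanh}(\vartheta x/c)\le\vartheta\operatorname{artanh}(x/c)$ and $\vartheta n\le m$. Hence $e(m,n)\le(1+\gamma)/(dD)$. Letting $k\to\infty$ and then $\delta\to1$ proves (ii). □

**Algorithm 3.1.** *Forward-backward-forward algorithm of depth $b$*

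**Initialization.** Choose $u_1\in\mathcal H$ and put $u_n=u_1$ for $n\le0$.

**Step 1.** Choose $\alpha_n>0$ and real numbers $\theta_{1,n},\dots,\theta_{b,n}$. Form $z_n$ by (1.3), and let
$$w_n=(I+\alpha_n\mathcal G)^{-1}(z_n-\alpha_n\mathcal Fz_n).$$

**Step 2.** Let
$$u_{n+1}=w_n-\alpha_n(\mathcal Fw_n-\mathcal Fz_n),\qquad r_n=\frac{\|z_n-u_{n+1}\|}{\alpha_n}.$$
Increase $n$ by one and return to Step 1.

We write $R=\operatorname{dist}(u_1,\Omega)$. A step with $z_n=u_n$ is called *plain*.

**Remark 3.1.** The admissible points $z_n$ are exactly the affine combinations of $u_n,\dots,u_{n-b}$. The algorithm of [11], started from equal points, is the special case with nonnegative coefficients and the step size rule
$$\alpha_{n+1}=\min\Big\{\frac{\mu\|z_n-w_n\|}{\|\mathcal Fz_n-\mathcal Fw_n\|},\ \alpha_n+\beta_n\Big\},\qquad\beta_n\ge0,\quad\sum_n\beta_n<\infty .$$
The quotient is omitted when its denominator vanishes. These step sizes are bounded by $\alpha_1+\sum_n\beta_n$. They are constant if $\beta_n=0$ and $\alpha_1L\le\mu$.

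**Lemma 3.6.** *Let $\alpha_n=\alpha$, and suppose that $T$ is linear.*

(i) *For any coefficients, $z_n-u_{n+1}=p_n(T)u_1$ with $p_n\in\mathcal P(m_n,n)$, where $m_n=\lceil n/(b+1)\rceil-1$.*

(ii) *Let $P$ be a real polynomial with $\deg P\le2kb$ and $P(1)=1$. There are coefficients, independent of $T$ and $u_1$, for which $u_{1+2k(b+1)}=T^{2k}P(T)u_1$.*

*Proof.* (i) The points $u_n$ and $z_n$ are obtained from $u_1$ by polynomials in $T$ of degree at most $n-1$, with value $1$ at $1$. An affine combination does not lower the smallest order of vanishing at $0$, and an application of $T$ raises the order by one. By induction, the order is at least $\lceil(n-1)/(b+1)\rceil$ for $u_n$ and at least $m_n$ for $z_n$.

(ii) The polynomial $P$ is a product of $k$ real polynomials of degree at most $2b$, each equal to $1$ at $1$. So it suffices to treat $k=1$, using no iterate older than the current one.

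Choose a real $a\notin\{0,1,P(0)\}$, and put $P_1(\zeta)=a+(1-a)\zeta^b$ and $\kappa=P(0)/a\ne1$. The polynomial $(P-\kappa P_1)/((1-\kappa)\zeta)$ has degree at most $2b-1$ and value $1$ at $1$. One of $b$ and $b-1$ is even, so grouping its real factors gives
$$P=\kappa P_1+(1-\kappa)\zeta P_2P_3,\qquad\deg P_2\le b,\quad\deg P_3\le b-1,\quad P_2(1)=P_3(1)=1 .$$

Identify iterates with their polynomials. A linear combination of iterates is affine whenever it has value $1$ at $1$. We proceed as follows.

1. Take $b$ plain steps, producing $T,\dots,T^b$.
2. Use $z=P_1(T)$, producing $TP_1$. Since $\deg P_1=b$, the last $b+1$ iterates span $T,\dots,T^{b+1}$.
3. Use $z=TP_2(T)$ and then take $b-1$ plain steps. The last $b+1$ iterates are now $TP_1,T^2P_2,\dots,T^{b+1}P_2$.
4. Use $z=\kappa TP_1+(1-\kappa)T^2P_2P_3$, producing $T^2P$.

This takes $2(b+1)$ steps. □

**Theorem 3.1.** *Let $b\ge1$, $0\le\mu<1$ and $\alpha_n=\alpha$. There is a sequence $\varepsilon_N\to0$, depending only on $b$ and $\mu$, such that the following hold for every $N\ge2b+3$.*

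(i) *There are real coefficients, depending only on $b,\mu,N$, such that for every linear problem with $\alpha L\le\mu$ and every $u_1$,*
$$r_N\le\big(K(b,\mu)+\varepsilon_N\big)\frac R{\alpha N}.$$

(ii) *There are skew-symmetric matrices $\mathcal F,\mathcal G$ with $\alpha L=\mu$, and a point $u_1$ with $R=1$, such that every choice of real coefficients gives*
$$\min_{n\le N}r_n\ge\big(K(b,\mu)-\varepsilon_N\big)\frac1{\alpha N}.$$
*In particular, the coefficients may depend on the iterates or on the problem itself.*

*Proof.* (i) Translate the nearest solution to the origin, so that $T$ is linear and $\|u_1\|=R$. Let $k=\lfloor(N-1)/(2b+2)\rfloor$. Choose $p\in\mathcal P(2k,2k(b+1)-1)$ with the smallest maximum modulus on $\Gamma$. Lemma 3.6(ii) provides coefficients with $Su_{1+2k(b+1)}=p(T)u_1$. Lemma 2.1, applied to $W=I-\ell S$, gives $\|p(T)\|\le\max_\Gamma|p|$. Let the remaining steps be plain. They do not increase the residual, by Lemma 2.4(i). The claim now follows from Lemma 3.5(ii).

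(ii) Apply Lemma 2.3 to $\mathcal P(m_N,N)$. All these polynomials vanish at $0$ and $1$, so mass at those points can be deleted and the measure renormalized. If $\mu>0$, mass at $i\mu$ can be moved to $-i\mu$, because the polynomials are real. We obtain points $\zeta_j\in\Gamma\setminus\{1,i\mu\}$ and weights $\nu_j>0$ with sum $1$ such that
$$\sum_j\nu_j|p(\zeta_j)|^2\ge e(m_N,N)^2\qquad(p\in\mathcal P(m_N,N)).$$

Take the direct sum of the problems given by Lemma 2.4(ii), and let $u_1=(\sqrt{\nu_j})_j$. For $n\le N$, Lemma 3.6(i) shows that $\zeta^{N-n}p_n\in\mathcal P(m_N,N)$. Since $|\zeta_j|\le1$,
$$\alpha^2r_n^2=\sum_j\nu_j|p_n(\zeta_j)|^2\ge e(m_N,N)^2 .$$
Lemma 3.5(i) completes the proof. □

**Remark 3.2.** The instance in (ii) satisfies $\|\mathcal Fu\|=L\|u\|$ for all $u$. For $\mu>0$ and $\alpha_1=\mu/L$, the self-adaptive rule of Remark 3.1 therefore keeps the step size constant. So (ii) also applies to that rule.

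We next allow $\mathcal G$ to be nonlinear. The proof uses Halpern's iteration with a potential of the kind used in [6, 16, 20]. Algorithm 3.1 cannot store an anchor, since it retains only the last $b+1$ outputs of $T$. We let the anchor move and estimate the resulting loss.

**Theorem 3.2.** *Let $b\ge2$, $0\le\mu<1$ and $\alpha_n=\alpha$. Put*
$$\tau=1+(b-1)\ell,\qquad\overline K(b,\mu)=\frac{2(b+1)}{(\sqrt\tau-\sqrt2)^2}.$$
*There is a sequence $\varepsilon_N\to0$, depending only on $b$ and $\mu$, with the following property. For every $N$ there are real coefficients, depending only on $b,\mu,N$, such that*
$$r_N\le\big(\overline K(b,\mu)+\varepsilon_N\big)\frac R{\alpha N}$$
*whenever $\mathcal F$ is affine with $\alpha L\le\mu$ and $\mathcal G$ is maximally monotone. Moreover, $\overline K(b,\mu)=1+\mu^2+O(b^{-1/2})$ as $b\to\infty$.*

*Proof.* We define an *epoch* of $J$ cycles, starting at the current iterate $a_0$. Cycle $j$ first computes $a_j=Ta_{j-1}$. It then evaluates $T$ at the $b$ points $y_i$, for $(j-1)b<i\le jb$, defined by
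$$t_i=t_{i-1}+\lambda_i,\qquad t_iy_i=t_{i-1}(y_{i-1}-\lambda_iSy_{i-1})+\lambda_ia_j. \tag{3.8}$$
Here $\lambda_i=1$ for the first index of each cycle, and $\lambda_i=\ell$ otherwise. We start with $t_0=0$, so that $y_1=a_1$. The epoch ends at $a^+=Ty_{Jb}$, and $t_{Jb}=J\tau$.

These are steps of depth $b$. Indeed, the first $y_i$ of a cycle is a combination of $Ty_{i-1}$ and $a_j$. For the later ones we use $y-\ell Sy=\ell Ty+(1-\ell)y$. Thus each $y_i$ is an affine combination of the last output before the cycle and at most $b$ outputs of the cycle. When the next cycle starts, $a_j$ is the oldest of the last $b+1$ iterates.

Let $u^*$ be the solution nearest to $u_1$. By Lemma 2.4(i) and convexity, all points of all epochs remain within distance $R$ of $u^*$. Put $g_i=Sy_i$ and
$$V_i(a)=t_i\langle g_i,y_i-a\rangle+\tfrac12t_i(t_i-\ell)\|g_i\|^2 .$$
For $i\ge2$ in cycle $j$, equation (3.8) gives
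$$y_i-y_{i-1}=-\frac{\lambda_i}{t_{i-1}}(y_i-a_j)-\lambda_ig_{i-1}=-\frac{\lambda_i}{t_i}(y_{i-1}-a_j)-\frac{\lambda_it_{i-1}}{t_i}g_{i-1}.$$
Apply (2.5) to $y_i$ and $y_{i-1}$, pairing the first expression with $g_i$ and the second with $g_{i-1}$. Multiplying by $t_{i-1}t_i/\lambda_i$ and collecting terms, we obtain
$$V_i(a_j)-V_{i-1}(a_j)\le-\frac{\ell-\lambda_i}{2\lambda_i}\|t_ig_i-t_{i-1}g_{i-1}\|^2\le0 .$$

Let $M=\max_it_i\|g_i\|$. A change of anchor increases the potential by
$$V_i(a_{j+1})-V_i(a_j)=t_i\langle g_i,Sa_j\rangle\le M\|Sa_0\| .$$
Since $V_1(a_1)\le0$, we get $V_i(a_j)\le JM\|Sa_0\|$ for every $i$ in cycle $j$. On the other hand, (2.5) for $y_i$ and $u^*$ gives
$$V_i(a_j)\ge\tfrac12t_i^2\|g_i\|^2-Rt_i\|g_i\| .$$
At the maximizing index, these bounds yield $M\le2R+2J\|Sa_0\|$. Put $\rho=\sqrt{2/\tau}$, which is less than $1$ because $b\ge2$ and $\ell>1$. Then
$$\|Sa^+\|\le\|g_{Jb}\|\le\frac{2R}{J\tau}+\rho^2\|Sa_0\|. \tag{3.9}$$

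For large $J$, let $I=\lceil\log J/\log(1/\rho)\rceil$. Run epochs of $\lceil J\rho^i\rceil$ cycles, in the order $i=I,I-1,\dots,0$. By (3.9) and $\|Su_1\|\le2R$, the final point $u$ satisfies
$$\|Su\|\le\frac{2R}{J\tau(1-\rho)}+\frac{2R}{J^2}.$$
The number of steps is $(b+1)J/(1-\rho)+O(\log J)$. Choose $J\sim(1-\rho)N/(b+1)$ so that this number is less than $N$, and finish with plain steps. This gives the bound, because $\tau(1-\rho)^2=(\sqrt\tau-\sqrt2)^2$. For the finitely many small $N$, use plain steps. The last assertion follows from $2/\ell=1+\mu^2$. □

**Corollary 3.1.** *Fix $\mu\in[0,1)$ and a constant step size $\alpha$. Consider all problems with affine $\mathcal F$, $\alpha L\le\mu$, maximally monotone $\mathcal G$ and $R\le1$. For every $b\ge1$ there are $b'>b$ and $q<1$ with the following property. For all large $N$, some prescribed coefficients of depth $b'$ have a worst-case residual $r_N$ at most $q$ times that of every method of depth $b$, adaptive or not.*

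*Proof.* Since $K(b,\mu)>1+\mu^2$, we can choose $b'$ with $\overline K(b',\mu)<K(b,\mu)$. Apply Theorems 3.1(ii) and 3.2. □

We finally show that nonnegative coefficients cannot achieve these rates. In the next theorem the depth may grow with $n$, and the coefficients need not be summable or bounded.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. For every $\bar\alpha>0$ and $N\ge2$, there is a linear problem in a separable Hilbert space, with $\mathcal F=0$, $\mathcal G$ skew-adjoint and $R=1$, on which*
$$\min_{n\le N}r_n\ge\frac{c_0}{\bar\alpha\sqrt{N\log N}}$$
*for every depth, all $\theta_{k,n}\ge0$ and all $\alpha_n\in(0,\bar\alpha]$.*

*Proof.* Put $X=\frac14(N\log N)^{-1/2}$, so that $1/(4N)\le X\le1/4$. Let
$$d\nu=\frac{X\,dy}{\pi(X^2+y^2)},\qquad\mathcal H=L^2(\mathbb R,\nu;\mathbb C),\qquad(\mathcal Gu)(y)=-\frac{iy}{\bar\alpha}u(y),\qquad u_1=1,$$
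where $\mathcal G$ has its maximal domain. Then $\Omega=\{0\}$ and $R=1$. Put $a_j=\alpha_j/\bar\alpha\in(0,1]$. The iterates are rational functions of $s=iy$, with $u_{j+1}=z_j/(1-a_js)$.

Fix $n\le N$, and set
$$p(s)=su_{n+1}(s),\qquad\varepsilon=\bar\alpha r_n=\Big(\int|p(iy)|^2d\nu\Big)^{1/2}>0 .$$
We must bound $\varepsilon/X$ from below, so we may assume $\varepsilon\le X$.

*Step 1: a subadditivity property.* For $s\in[0,1)$, use the variable $t=s/(1-s)\ge0$. Then $u_{j+1}=(1+\kappa_j)z_j$, where
$$\kappa_j(t)=\frac{a_jt}{1+(1-a_j)t}$$
is nonnegative and subadditive. The inertial coefficients are nonnegative. By induction, each difference $u_{j+1}-u_j$ is therefore a nonnegative combination of $\kappa_1z_1,\dots,\kappa_jz_j$. It follows that
$$z_{j+1}=z_j+\sum_{i\le j}h_{ji}\kappa_iz_i,\qquad z_1=1,$$
with constants $h_{ji}\ge0$. In particular, $1\le z_i(t)\le z_j(t)$ for $i\le j$.

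Suppose that $z_i(t+t')\le z_i(t)z_i(t')$ for all $i\le j$. Then
$$z_{j+1}(t+t')\le z_j(t)z_j(t')+\sum_{i\le j}h_{ji}\big(\kappa_i(t)+\kappa_i(t')\big)z_i(t)z_i(t')\le z_{j+1}(t)z_{j+1}(t').$$
So every $z_j$ is submultiplicative. The same is true of $1+\kappa_n$. Hence $f(t)=\log u_{n+1}$ is nonnegative and subadditive.

Let $t_X=X/(1-X)$. Let $\sigma$ be the maximum of $f(t)/t$ on $[t_X,2t_X]$, attained at $t^*$. Every $t\ge t_X$ is an integer multiple of a point of this interval. Subadditivity therefore gives
$$f(t)\le\sigma t\quad(t\ge t_X),\qquad f(t^*/8)\ge\sigma t^*/8. \tag{3.10}$$
The point $s_0$ corresponding to $t^*/8$ lies in $[X/9,X/3]$.

*Step 2: growth in the right half-plane.* Let $\Psi\ge0$ be the Poisson integral of $\log^+(|p(iy)|/\varepsilon)$ in $\operatorname{Re}s>0$. Since $\nu$ is the harmonic measure at $X$, we have $\Psi(X)\le1$. Harnack's inequality gives $\Psi\le9$ on $[X/9,9X]$.

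The function $p(s)\prod_{j\le n}(1-a_js)/(1+a_js)$ is bounded and analytic in the right half-plane. Its modulus on the imaginary axis is $|p|$. Hence
$$\log|p(s)|\le\log\varepsilon+\Psi(s)+4N|s|\qquad(\operatorname{Re}s\ge0,\ |s|\le\tfrac12). \tag{3.11}$$
The point corresponding to $t^*$ lies in $[X,2X]$. There (3.11) gives $\sigma\le9/X+4N\le40N$.

Consider the subharmonic function
$$U(s)=\log\frac{|p(s)|}X-\sigma\operatorname{Re}\frac s{1-s}-\Psi(s)-\frac{\operatorname{Re}s}X .$$
By (3.10) and (3.11),
$$\begin{aligned}U(s)&\le\log(\varepsilon/X)+40N|s|^2&&\text{if }\operatorname{Re}s=0,\\ U(s)&\le0&&\text{if }s\in[X,\tfrac12],\\ U(s)&\le\log(\varepsilon/X)+42N&&\text{if }\operatorname{Re}s\ge0,\ |s|\le\tfrac12 .\end{aligned} \tag{3.12}$$
The second inequality in (3.10) gives $U(s_0)\ge-\log9-9-\frac13>-12$.

*Step 3: the maximum principle.* Define $H$ by $X\cosh H=1/2$, so that $1\le H\le\log(4N)$. Put $\beta=2-1/H$. On the rectangle $0\le\xi\le\pi/2$, $|\eta|\le H$, compare $U(X\sin(\xi+i\eta))$ with the harmonic function
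$$Z(\xi,\eta)=\Big(1-\frac{2\xi}\pi\Big)\log\frac\varepsilon X+1000NX^2\,\frac{\cos(\beta(\xi-\pi/4))}{\cos(\beta\pi/4)}\cosh(\beta\eta).$$
The quotient of cosines is at least $1$. Moreover,
$$\cosh(\beta\eta)\ge\frac{\cosh^2\eta}{2e},\qquad|X\sin(\xi+i\eta)|\le X\cosh\eta\le\tfrac12 .$$
The left side of the rectangle is mapped into the imaginary axis, and the right side onto $[X,\frac12]$. The three lines of (3.12) thus give $U\le Z$ on the left, right and horizontal sides, respectively. By the maximum principle, $U\le Z$ throughout.

We have $s_0=X\sin\xi_0$ with $0<\xi_0\le\pi/6$. Also $\cos(\beta\pi/4)=\sin(\pi/(4H))\ge1/(2H)$, and $NX^2H\le1$. Hence
$$-12\le Z(\xi_0,0)\le\tfrac23\log(\varepsilon/X)+2000 .$$
So $\varepsilon/X$ is bounded below by an absolute positive constant. □

**Remark 3.3.** For affine $\mathcal F$, inequality (2.5) gives $\|Tz-u^*\|^2\le\|z-u^*\|^2-(\ell-1)\|Sz\|^2$. Plain steps therefore achieve $r_N\le R/(\alpha\sqrt{(\ell-1)N})$. Thus Theorem 3.3 is sharp up to a factor of order $\sqrt{\log N}$.

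**Contributions and limitations**

Theorem 3.1 gives the exact asymptotic optimum at each finite depth, whereas [13, 20] treat unlimited memory. Theorem 3.3 needs no stationarity, in contrast to [9], and covers the self-adaptive step sizes of [11].

Both lower bounds remain worst-case bounds for the larger class of Lipschitz monotone $\mathcal F$. The upper bounds require affine $\mathcal F$ and a known horizon $N$. The coefficients in Theorem 3.1(i) may be large, and the intermediate iterates are not controlled. For nonlinear $\mathcal G$, we identify the limit of the optimal constants as $b\to\infty$, but not their values at fixed $b$.

## 4. NUMERICAL VALUES

Table 1 evaluates formula (1.4); it does not report experiments. The last column is the constant $1+\mu^2$ attained by Halpern's iteration for $I-\ell S$ [16]. The row $\mu=0$ corresponds to the inertial proximal point algorithm, and $\mu=0.95$ is the value used in [11].

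**TABLE 1.** The optimal constant $K(b,\mu)$ for linear inclusions

| | $b=1$ | $b=2$ | $b=3$ | $b=5$ | $b=10$ | $b\to\infty$ |
|---|---|---|---|---|---|---|
| $\mu=0$ | 1.155 | 1.061 | 1.033 | 1.014 | 1.004 | 1 |
| $\mu=0.5$ | 1.491 | 1.369 | 1.333 | 1.304 | 1.279 | 1.25 |
| $\mu=0.95$ | 3.467 | 2.721 | 2.457 | 2.239 | 2.073 | 1.9025 |

The excess over the limit is of order $b^{-2}$ when $\mu=0$, and of order $b^{-1}$ for each fixed $\mu>0$. The total gain from depth one to unlimited depth is a factor $2/\sqrt3$ at $\mu=0$. This factor tends to $2$ as $\mu\to1$.

## 5. CONCLUSIONS

The sign and the number of inertial terms play different roles. With bounded step sizes, nonnegative terms cannot improve the worst-case exponent $1/2$, however many are used. With real coefficients and a constant step size, one term already gives the order $1/N$ on linear inclusions. Each further term improves the optimal constant exactly as in (1.4). For affine $\mathcal F$ and general $\mathcal G$, increasing the depth approaches the constant of the anchored method, and no finite depth reaches it. We leave open the exact constants at fixed depth for nonlinear problems, and whether the logarithm in Theorem 3.3 can be removed.
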